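# Almost Sure Convergence of a Curvilinear Search Method with Random Trial Steps to Stable Discrete p-Harmonic Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldfarb, Wen, and Yin proved that their curvilinear search method for discrete $p$-harmonic maps drives the gradient to zero under the Armijo–Wolfe conditions. We strengthen this to second-order convergence when the steps come from the usual bisection search, started at each iteration from an independent random trial step. For all boundary data and almost every initial map of finite energy, the iterates converge almost surely to a stationary point with positive semidefinite Hessian. Saddle points may be degenerate or nonisolated, and no upper bound is imposed on the steps. We also prove that the energy is a Morse function for Dirichlet data outside a closed null set. For such data every Armijo–Wolfe sequence converges linearly, and the limit in the first result is a strict local minimizer.

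**Key words.** $p$-harmonic maps, curvilinear search, Armijo–Wolfe conditions, strict saddle points, global convergence, Morse functions

**AMS subject classifications.** 58E20, 65K05, 90C26, 90C30

## 1. Introduction.

This paper studies the limits of the curvilinear search method of Goldfarb, Wen, and Yin [10]. The method computes $p$-harmonic maps into the sphere $S^2$, which model directional data in color images, liquid crystals, and magnets.

Consider a grid with nodes $(i,j)$, $0\le i\le m_1$, $0\le j\le m_2$, where $m_1,m_2\ge2$, and with widths $h_x,h_y$. For unit vectors $U,V$, let $\psi(U,V)=4|U-V|^2/|U+V|^2$. Since $U+V\perp U-V$, the discrete problem [10, (2.16)] can be written as

$$\min\ E_p(\mathbf U)=\sum_{i=1}^{m_1}\sum_{j=1}^{m_2}W(U_{i,j},U_{i-1,j},U_{i,j-1}),\quad\text{s.t. } U_{i,j}\in S^2,\tag{1.1}$$

with prescribed boundary values $\mathbf n_0$, where

$$W(U,V,V')=\big(h_x^{-2}\psi(U,V)+h_y^{-2}\psi(U,V')+\xi\big)^{p/2}.$$

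Throughout, either $p\ge1$ and $\xi>0$, or $p$ is a positive even integer and $\xi=0$. Initial maps have finite energy. A stationary point is *stable* if its Hessian is positive semidefinite, and is a *strict saddle* otherwise. The main result of [10], Theorem 2.13, states that $\|\nabla E_p(\mathbf U^n)\|\to0$ under the Armijo–Wolfe conditions. It gives no rate and allows convergence to a saddle.

Three lines of work bear on this result. The first sharpens first-order convergence. The argument of Absil, Mahony, and Andrews [1] gives convergence of the whole sequence, and that of Boumal, Absil, and Cartis [3] gives an $\epsilon$-stationary point in $O(\epsilon^{-2})$ iterations.

The second excludes strict saddles for almost every initial point by means of center-stable manifolds. It covers small constant steps [11], certain prescribed schedules [14], and steps limited by local Lipschitz bounds [17]. Closest to us, Muşat and Boumal [13] ask whether a standard line search avoids strict saddles. They prove avoidance for $C^2$ functions and a modified Armijo search whose step eventually becomes constant. That search does not enforce the Wolfe curvature condition.

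The third uses randomness, either by perturbing the iterates [6, 16] or, in the work of Chen, Li, and Lu [5], by drawing coordinates and short steps at random near nondegenerate saddles.

We prove two results.

- **Second-order convergence (Theorem 2.9).** Suppose the Armijo–Wolfe step is found by ordinary bisection, and the first trial steps are independent draws from a bounded density on an arbitrarily short interval. Then for all boundary data and almost every initial map, the limit is almost surely stable.
- **Linear convergence (Theorems 3.2 and 3.3).** For boundary data outside a closed null set, all stationary points are nondegenerate. Every Armijo–Wolfe sequence then converges linearly, the bound $O(\epsilon^{-2})$ improves to $O(\log(1/\epsilon))$, and stable limits are strict local minimizers. The constants depend on the grid and the data.

To our knowledge, the first result is the first published guarantee of this kind for an Armijo–Wolfe search. Its proof also covers ordinary backtracking and general real-analytic objectives, so it answers the question in [13] for analytic functions and random first trial steps. It does not cover a fixed first trial step or interpolation-based searches.

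The difficulty is that Wolfe steps depend on the iterate and can be so long that directions of positive curvature expand faster than the unstable ones. We therefore do not use invariant manifolds. We construct an invariant ideal of analytic functions and show that a negative power of the size of its generators contracts on average over blocks of iterations. Contraction of negative moments is a familiar device for random walks [8], and amplification over blocks appears in [5]. The second result is a discrete counterpart of the transversality arguments for boundary value problems in [15].

Section 2.1 states the algorithm and its first-order properties. Section 2.2 constructs the ideal, section 2.3 studies the law of the step, and section 2.4 proves second-order convergence. Generic boundary data are treated in section 3, and one technical lemma is proved in Appendix A.

## 2. Convergence to stable maps.

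**2.1. The curvilinear search algorithm.** Let $\mathcal M$ be the product of the spheres at the interior nodes, and let $d=\dim\mathcal M$. The energy $E_p:\mathcal M\to[0,\infty]$ is continuous. It is real analytic on the open set $\mathcal D=\{E_p<\infty\}$, and its finite sublevel sets are compact.

The vector $\mathbf H_{i,j}$ in [10, (2.18)] is a combination of cross products of $U_{i,j}$ with its neighbors, so it is orthogonal to $U_{i,j}$. Hence the search curve [10, (2.23)–(2.25)] is

$$G_\tau(\mathbf U)=\mathcal R(\mathbf U,-\tau\nabla E_p(\mathbf U)),\qquad \mathcal R(U,v)=\frac{(4-|v|^2)U+4v}{4+|v|^2}\ \text{ at each node},\tag{2.1}$$

where $\nabla E_p$ is the gradient on $\mathcal M$. Note that $|\mathcal R(U,v)-U|^2=4|v|^2/(4+|v|^2)$. With $\phi(\tau)=E_p(G_\tau(\mathbf U))$ and $0<\rho_1<\rho_2<1$, the Armijo–Wolfe conditions are

$$\Theta(\tau):=\phi(\tau)-\phi(0)-\rho_1\tau\phi'(0)\le0,\tag{2.2a}$$

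$$\phi'(\tau)\ge\rho_2\phi'(0).\tag{2.2b}$$

> **Algorithm 1.** The curvilinear search method of [10], with zero tolerance.
>
> STEP 0: **Initialization.** Choose $\mathbf U^0\in\mathcal D$ and let $n=0$.
>
> STEP 1: **Search.** If $\mathbf U^n$ is stationary, stop and regard the sequence as constant from then on. Otherwise find $\tau_n>0$ satisfying (2.2) at $\mathbf U^n$.
>
> STEP 2: **Update.** Let $\mathbf U^{n+1}=G_{\tau_n}(\mathbf U^n)$, increase $n$, and return to STEP 1.

For second-order convergence we use the standard bisection search; see, e.g., [12]. Let $t_0,t_1,\dots$ be independent of each other and of $\mathbf U^0$, with a common bounded density supported in $[t_-,t_+]\subset(0,\infty)$. Iteration $n$ calls Algorithm 2 with $t=t_n$.

> **Algorithm 2.** Bisection search from a trial step $t$.
>
> STEP 0: **Initialization.** Let $\underline\tau=0$, $\overline\tau=\infty$, and $\tau=t$.
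>
> STEP 1: **Test.** If (2.2a) fails, let $\overline\tau=\tau$. Otherwise, if (2.2b) fails, let $\underline\tau=\tau$. If both hold, return $\tau$.
>
> STEP 2: **New trial.** Let $\tau=2\underline\tau$ if $\overline\tau=\infty$, and $\tau=(\underline\tau+\overline\tau)/2$ otherwise. Return to STEP 1.

The next three lemmas adapt known arguments from [12], [1], and [13], respectively. The letters $C$ and $c$ denote positive constants that may change from line to line.

**Lemma 2.1.** *Algorithm 2 terminates at every nonstationary $\mathbf U\in\mathcal D$.*

*Proof.* Condition (2.2a) holds for small $\tau$, and it fails for large $\tau$ because $\phi\ge0$. An infinite run would therefore produce brackets shrinking to some $\hat\tau>0$, with $\Theta(\underline\tau)\le0<\Theta(\overline\tau)$. By continuity $\Theta(\hat\tau)\le0$, so $\Theta$ is smooth near $\hat\tau$. The mean value theorem gives $\Theta'(\hat\tau)\ge0$. This contradicts $\Theta'(\underline\tau)<(\rho_2-\rho_1)\phi'(0)<0$. ∎

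**Lemma 2.2.** *For each $\bar E$ there is $a_0>0$ such that every run of Algorithm 1 with $E_p(\mathbf U^0)\le\bar E$ has $\tau_n\ge a_0$. The iterates converge to a stationary point, and $\tau_n\nabla E_p(\mathbf U^n)\to0$ if the run is infinite.*

*Proof.* By compactness there is $\tau'>0$ such that $|\phi''|\le C\|\nabla E_p(\mathbf U)\|^2$ on $[0,\tau']$ whenever $E_p(\mathbf U)\le\bar E$. Thus (2.2b) gives $\tau_n\ge\min(\tau',(1-\rho_2)/C)$, and (2.2a) gives $\nabla E_p(\mathbf U^n)\to0$.

Let $\mathbf U^*$ be an accumulation point of an infinite run, and put $e_n=E_p(\mathbf U^n)-E_p(\mathbf U^*)\downarrow0$. By (2.1) and (2.2a),
$$e_n-e_{n+1}\ge\rho_1\|\nabla E_p(\mathbf U^n)\|\,\|\mathbf U^{n+1}-\mathbf U^n\|.$$
The Łojasiewicz inequality states that $|E_p-E_p(\mathbf U^*)|^{1-\vartheta}\le C\|\nabla E_p\|$ near $\mathbf U^*$ for some $\vartheta\in(0,1)$. In that neighborhood, $\|\mathbf U^{n+1}-\mathbf U^n\|\le C(e_n^\vartheta-e_{n+1}^\vartheta)$. Summing from a late iterate close to $\mathbf U^*$ shows that the sequence stays there and converges. The last claim follows from the formula for $|\mathcal R(U,v)-U|$. ∎

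**Lemma 2.3.** *Suppose Algorithm 2 is used and $\mathbf U^0$ has an absolutely continuous law on $\mathcal D$. Then so does every $\mathbf U^n$, and almost surely no iterate is stationary.*

*Proof.* The energy blows up at the boundary of each component of $\mathcal D$. It is therefore nonconstant there, and by analyticity its stationary set is null.

For fixed $\mathbf U$, the Jacobian determinant of $G_\tau$ is analytic in $\tau\in\mathbb R$ and equals $1$ at $\tau=0$. So $(\mathbf U,\tau)\mapsto G_\tau(\mathbf U)$ is a submersion almost everywhere, and preimages of null sets are null. Since $\tau_n/t_n$ is rational, $(\mathbf U^n,\tau_n)$ has an absolutely continuous law whenever $\mathbf U^n$ does. The claim follows by induction. ∎

**2.2. An expanding system of functions at a saddle.** Fix a strict saddle and an analytic chart centered there, with the metric Euclidean at $0$. In this chart the gradient and the search curve are
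$$g(x)=Hx+O(|x|^2),\qquad G_\tau x=\mathcal R(x,-\tau g(x)),\qquad \mathcal R(x,v)=x+v+O(|v|^2).$$
We may take $H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, where $\lambda_i=-\mu<0$ exactly for $1\le i\le d_0$. The other eigenvalues are arbitrary.

Because $g(0)=0$, the map $G_\tau x$ is holomorphic for $\tau$ in any given bounded complex set and $x$ small enough. Its Taylor coefficients in $x$ are polynomials in $\tau$.

For a *word* $w=(\sigma_1,\dots,\sigma_j)$ of nonnegative numbers and a matrix function $A$, write
$$G_w=G_{\sigma_j}\circ\dots\circ G_{\sigma_1},\qquad A_w=A(\sigma_j)\cdots A(\sigma_1),\qquad \Lambda_w=\prod_i(1+\mu\sigma_i).$$

**Lemma 2.4.** *There are an analytic map $F\not\equiv0$ from a ball around $0$ to some $\mathbb R^q$, with $F(0)=0$, a polynomial matrix $A(\tau)$, and an integer $\ell\ge1$ with the following properties. For each $b$, uniformly in $0\le\tau\le b$ as $x\to0$,*
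$$F(G_\tau x)=A(\tau)F(x)+O_b(|x|\,|F(x)|).\tag{2.3}$$
*For all words $w$ and all $v\in\mathbb R^q$,*
$$\max_{\alpha\in[0,1]^\ell}|A_wA_\alpha v|\ge c\,\Lambda_w|v|.\tag{2.4}$$
*For small $x$, the map $\dot F(x):=\partial_\tau F(G_\tau x)|_{\tau=0}$ satisfies*
$$\max_{\alpha\in[0,1]^\ell}|\dot F(G_\alpha x)|\ge c\,|F(x)|.\tag{2.5}$$

*Proof.* 1. *The unstable part of the gradient.* Let $\mathbb D$ be a closed disc centered at $\tau_*=-1/\mu$ that contains no other zero of $\det(I-\tau H)$. Let $\mathcal H$ be the Banach space of continuous functions on $\mathbb D$ that are holomorphic inside. With $\mathbf e_i$ the coordinate vectors, consider the operator
$$\mathcal H^d\times\mathbb C^{d_0}\to\mathcal H^d,\qquad (B,Y)\mapsto D_xG_\tau(x)B(\tau)+\sum_{i\le d_0}Y_i\mathbf e_i.$$
It depends holomorphically on $x$. It is invertible at $x=0$, where $D_xG_\tau=I-\tau H$, and hence for small $x$. So there is a unique decomposition, holomorphic in $x$,
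$$\partial_\tau G_\tau(x)=D_xG_\tau(x)B(\tau,x)+\sum_{i\le d_0}Y_i(x)\mathbf e_i.$$
By uniqueness, the $Y_i$ are real for real $x$, and $B$ and $Y$ vanish at $x=0$. Comparing linear terms at $\tau=\tau_*$ gives $Y_i=\mu x_i+O(|x|^2)$.

Define the vector fields $X_\tau=(D_xG_\tau)^{-1}\partial_\tau G_\tau$. Since $B$ is holomorphic in $\tau$,
$$X:=\frac1{2\pi\mathrm i}\oint_{\partial\mathbb D}X_\tau\,d\tau=\sum_{i\le d_0}Y_iZ_i,\qquad Z_i=\frac1{2\pi\mathrm i}\oint_{\partial\mathbb D}(D_xG_\tau)^{-1}\mathbf e_i\,d\tau.\tag{2.6}$$
The fields $Z_i$ are real analytic, and $Z_i(0)=\mathbf e_i/\mu$.

2. *An invariant ideal.* Let $\mathcal O$ be the Noetherian local ring of real-analytic germs at $0$, with maximal ideal $\mathfrak m$. We use Nakayama's lemma, the Artin–Rees lemma, and Krull's theorem that ideals of a Noetherian local ring are closed in its adic topology [2].

For $P\in\mathcal O$, expand $P(G_\tau x)=\sum_j\tau^jP_j(x)$. Then $P_0=P$ and $P_j\in\mathfrak m^j$. Let $\mathfrak a\subset\mathfrak m$ be the smallest ideal that contains the $Y_i$ and is invariant under all the maps $P\mapsto P_j$. By the product rule, $\mathfrak m\mathfrak a$ is also invariant. By Artin–Rees there is $D\ge1$ with
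$$\mathfrak a\cap\mathfrak m^{D+1}\subset\mathfrak m\mathfrak a.\tag{2.7}$$
Choose the components of $F$ in $\mathfrak a$ to represent a basis of $\mathfrak a/\mathfrak m\mathfrak a$. They generate $\mathfrak a$ by Nakayama's lemma, so $F\not\equiv0$. For $P\in\mathfrak a$, let $[P]$ be the unique real row vector with $P-[P]F\in\mathfrak m\mathfrak a$.

Let $\mathcal O'$ be the ring of analytic germs in $(\tau,x)$ at $(\hat\tau,0)$, where $\hat\tau$ is any real number. For $P\in\mathfrak a$, Taylor's formula and (2.7) show that
$$P\circ G_\tau-\sum_{j\le D}\tau^jP_j\in(\mathfrak m\mathfrak a+\mathfrak m^J)\mathcal O'\quad\text{for every }J.$$
By Krull's theorem this difference lies in $\mathfrak m\mathfrak a\mathcal O'$. Hence there is a polynomial matrix $A$ of degree at most $D$, with $A(0)=I$, such that
$$[P\circ G_\tau]=[P]A(\tau),\qquad[\partial_\tau(P\circ G_\tau)]=[P]A'(\tau).$$
Elements of $\mathfrak m\mathfrak a\mathcal O'$ are locally $O(|x||F(x)|)$, so compactness of $[0,b]$ gives (2.3). Likewise, $\dot F=A'(0)F+O(|x||F|)$.

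Let $\mathcal A$ be the matrix algebra spanned by all $A_w$. It contains the coefficients of $A$ and the inverses of its own invertible elements. Since $A$ is polynomial and $A(0)=I$, there is $\ell$ such that the $A_\alpha$ with $\alpha\in[0,1]^\ell$ span $\mathcal A$.

The set $\{P\in\mathfrak a:[P]\in\sum_i[Y_i]\mathcal A\}$ is an invariant ideal containing the $Y_i$, so it equals $\mathfrak a$. The rows $[Y_i]A_\alpha$ therefore span all row vectors, and
$$\max_{i\le d_0,\ \alpha\in[0,1]^\ell}\big|[Y_i]A_\alpha v\big|\ge c|v|.\tag{2.8}$$

3. *A residue.* For small real $\tau$, the map $P\mapsto P\circ G_\tau$ is an automorphism of $\mathcal O$, and $A(\tau)$ is invertible. By Nakayama's lemma this automorphism maps $\mathfrak a$ onto $\mathfrak a$. Viewing $X_\tau$ as a derivation, we have $X_\tau(P\circ G_\tau)=\partial_\tau(P\circ G_\tau)$. It follows that
$$X_\tau P-[P]A(\tau)^{-1}A'(\tau)F\in\mathfrak m\mathfrak a\qquad(P\in\mathfrak a).$$
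Reduce this relation modulo $\mathfrak m\mathfrak a+\mathfrak m^{D+1}$. It becomes an identity between rational functions of $\tau$ with values in a finite-dimensional space, so we may take residues at $\tau_*$.

Let $\Pi$ be the residue of $A^{-1}A'$. It lies in $\mathcal A$, because this rational function takes values in $\mathcal A$ for small real $\tau$. We obtain $XP-[P]\Pi F\in\mathfrak m\mathfrak a+\mathfrak m^{D+1}$. This difference lies in $\mathfrak a$ by (2.6), and hence in $\mathfrak m\mathfrak a$ by (2.7). Using (2.6) again,
$$[P]\Pi=[XP]=\mu^{-1}\sum_{i\le d_0}\partial_iP(0)\,[Y_i].$$
The germ $P=Y_i\circ G_w$ has linear part $\mu\Lambda_wx_i$. Therefore
$$[Y_i]A_w\Pi=\Lambda_w[Y_i].\tag{2.9}$$

4. *Expansion.* By (2.8) and (2.9), $\max_\alpha|A_w\Pi A_\alpha v|\ge c\Lambda_w|v|$. Each $\Pi A_\alpha$ is a combination, with bounded coefficients, of finitely many fixed matrices $A_{\alpha'}$, $\alpha'\in[0,1]^\ell$. This proves (2.4).

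Differentiating (2.9) for a word of length one gives $[Y_i]A'(0)\Pi=\mu[Y_i]$. The same argument yields $\max_\alpha|A'(0)A_\alpha v|\ge c|v|$. Since $\dot F(G_\alpha x)=A'(0)A_\alpha F(x)+O(|x||F(x)|)$, this proves (2.5). ∎

**2.3. The law of the step size.** In this subsection, $x$ is a nonstationary point near $0$, and $\tau$ is the output of Algorithm 2 at $x$ from the random trial step $t$. Let $\nu$ be the measure $d\sigma/\sigma$ on $(0,\infty)$. Summing the densities of $2^st$ over $s\in\mathbb Z$ gives
$$\mathbb P(2^{\mathbb Z}t\text{ meets }S)\le K\nu(S)\quad\text{for all Borel sets }S,\tag{2.10}$$
where $K$ is $2t_+$ times the bound on the density of $t$.

Put $R(v)=v^\top Hv/|v|^2$, $c_1=2(1-\rho_1)$, and $c_2=1-\rho_2$, so that $c_1>2c_2$. For real $\eta$, the *model search* from $(t,\eta)$ is Algorithm 2 with the two conditions on a trial $\sigma$ replaced by $\sigma\eta\le c_1$ and $\sigma\eta\ge c_2$.

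For $0<\delta<c_2/2$, call $(t,\eta)$ *$\delta$-ambiguous* if $|2^st\eta-c_i|\le\delta$ for some $s\in\mathbb Z$ and $i\in\{1,2\}$. By (2.10), this has probability at most $C\delta$, uniformly in $\eta$.

**Lemma 2.5.** *There is $a\in(0,1]$ such that $\tau\ge a$ for all small $x$. For each $b\ge t_+$ and each $\delta$, there is $\delta'>0$ such that the following hold when $|x|\le\delta'$ and $\tau\le b$.*

(i) *The output lies in $2^{\mathbb Z}t$.*

(ii) *If $|R(g(x))-\eta|\le\delta'$ and $(t,\eta)$ is not $\delta$-ambiguous, then $\tau$ is the output of the model search from $(t,\eta)$.*

*Proof.* Uniformly for $0\le\sigma\le2b$,
$$g(G_\sigma x)=(I-\sigma H)g(x)+O_b(|x||g(x)|).\tag{2.11}$$
Hence $\phi'(\sigma)/\phi'(0)=1-\sigma R(g(x))+O_b(|x|)$. After integration, (2.2a) and (2.2b) take the forms
$$\sigma R(g(x))+O_b(|x|)\le c_1,\qquad \sigma R(g(x))+O_b(|x|)\ge c_2.$$
In particular, (2.2a) holds on $(0,2a]$ for a fixed $a\le\min(1,t_-)$ and all small $x$. So no trial is smaller than $a$.

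The search only doubles or halves until it either stops or finds a bracket $[\sigma,2\sigma]$, with (2.2b) failing at $\sigma$ and (2.2a) failing at $2\sigma$. If $\tau\le b$, all trials are at most $2b$. Such a bracket is then impossible for small $x$, because $c_1>2c_2$. This proves (i). Under the hypotheses of (ii), every test has the same outcome as in the model search once $\delta'$ is small. ∎

Near a degenerate saddle the steps need not be bounded, and the model search may not describe them. The next lemma, proved in Appendix A, covers such steps.

**Lemma 2.6.** *Let $\mathcal K$ be a compact subset of a Euclidean space, and let $\Phi(x,z)$ be an $\mathbb R^q$-valued analytic map near $\{0\}\times\mathcal K$. There are $C,\theta,r>0$ such that, for all nonstationary $x$ with $|x|\le r$, all $z\in\mathcal K$, and $0<\varepsilon<1$,*
$$\mathbb P\Big(\tau|g(x)|\le r,\ \ |\Phi(G_\tau x,z)|<\varepsilon\max_{\zeta\in\mathbb C,\ |\zeta|\le\tau/a}|\Phi(G_\zeta x,z)|\Big)\le C\varepsilon^\theta.$$

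**2.4. Escape from saddles and global convergence.** Let $x_0,x_1,\dots$ be the iterates in the chart, with $x_0$ fixed. For small $r>0$, define the event
$$\mathcal S_n=\{|x_j|\le r\ \text{ and }\ 0<\tau_j|g(x_j)|\le r\ \text{ for all }j<n\}.$$
We first show that $|F|$ is very likely to grow over a long block of iterations.

**Lemma 2.7.** *There are $C,c>0$ with the following property. For every large integer $L$, with $T=2\ell+L$, and every $r$ sufficiently small in terms of $L$,*
$$\mathbb P\big(\mathcal S_T,\ |F(x_T)|<2|F(x_0)|\big)\le Ce^{-c\sqrt L}\qquad\text{whenever }|x_0|\le r.$$

*Proof.* We may assume $F(x_0)\ne0$. Put $\varepsilon=e^{-\sqrt L}$ and $b=e^{L^2}$. We work on $\mathcal S_T$, and we may discard polynomially many events of probability $Ce^{-c\sqrt L}$. The constants $C,c$ do not depend on $L$.

1. *Long steps.* Let $N_i(x)=\max_{\alpha\in[0,1]^i}|\dot F(G_\alpha x)|$, so that $N_0=|\dot F|$. Conditionally on $x_j$, apply Lemma 2.6 to $F$. Apply it also to $\dot F(G_zx)$, where $z$ consists of the last $i-1$ entries of a maximizer for $N_i(x_j)$.

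The disc $|\zeta|\le\tau_j/a$ contains $[0,1]$ and has radius at least $\tau_j$. Using Cauchy's estimate for the middle inequality, we may assume that
$$|F(x_{j+1})|\ge\varepsilon|F(x_j)|,\qquad |F(x_{j+1})|\ge\varepsilon\tau_jN_0(x_j),\qquad N_{i-1}(x_{j+1})\ge\varepsilon N_i(x_j)$$
for all $j<T$ and $1\le i\le\ell$. By (2.5), $N_\ell(x_{j-\ell})\ge c|F(x_{j-\ell})|$. Chaining these inequalities gives
$$|F(x_T)|\ge c\,\varepsilon^T\tau_j|F(x_0)|\qquad(\ell\le j<T).$$
If one of these steps exceeds $b$, then $|F(x_T)|\ge2|F(x_0)|$ for large $L$.

It remains to treat the case in which all entries of
$$\alpha=(\tau_\ell,\dots,\tau_{2\ell-1}),\qquad w=(\tau_{2\ell},\dots,\tau_{T-1})$$
lie in $[a,b]$. For small $r$, each of these steps $\tau_j$ lies in $2^{\mathbb Z}t_j$ by Lemma 2.5(i). Put $v=F(x_\ell)$, so that $|v|\ge\varepsilon^\ell|F(x_0)|$. For small $r$, (2.3) gives $|F(x_T)-A_wA_\alpha v|\le|v|$. So $|F(x_T)|<2|F(x_0)|$ implies
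$$|A_wA_\alpha v|\le3\varepsilon^{-\ell}|v|.\tag{2.12}$$

2. *A list of candidate words.* The word $w$ depends on $\alpha$. We place it in a list that does not.

Put $\gamma_0=1/(\ell D)$, where $D\ge1$ bounds the degree of $A$. For parameters $\delta$ and $b_1\ge t_+$, define $\mathcal C(t,\eta)\subset2^{\mathbb Z}t\cap[a,\infty)$ as follows. If $(t,\eta)$ is $\delta$-ambiguous, it is the whole of this set. Otherwise it consists of the elements larger than $b_1$, together with the output of the model search if that exists and is at least $a$. Summing geometric series gives, for every $\eta$,
$$\mathbb E\sum_{\sigma\in\mathcal C(t,\eta)}(1+\mu\sigma)^{-\gamma_0}\le(1+\mu a)^{-\gamma_0}+C\delta+Cb_1^{-\gamma_0}=:\kappa_0.$$
Fix $\delta$ and $b_1$, independently of $L$, so that $\kappa_0<1$.

Let $\mathcal N$ be the set of nonzero vectors in $\mathbb R^d$ whose entries are $0$ or $\pm(1+1/L)^{-i}$, with integers $0\le i\le2L^5$. Let $\mathcal W$ be the set of words $(\sigma_0,\dots,\sigma_{L-1})$ such that, for some $u\in\mathcal N$ and all $j<L$,
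$$\sigma_j\in\mathcal C\big(t_{2\ell+j},R(\Delta_ju)\big),\qquad \Delta_j=\prod_{i<j}(I-\sigma_iH).$$
Almost surely all these matrices $\Delta_j$ are invertible. The countable set $\mathcal W$ depends only on $t_{2\ell},\dots,t_{T-1}$. Integrating over these variables from the last to the first gives
$$\mathbb E\sum_{w'\in\mathcal W}\Lambda_{w'}^{-\gamma_0}\le|\mathcal N|\,\kappa_0^L\le CL^{5d}\kappa_0^L.\tag{2.13}$$

We now show that $w\in\mathcal W$ outside a discarded event. By (2.10), we may assume that $|1-\tau_j\lambda_i|\ge\varepsilon$ for all entries $\tau_j$ of $w$ and all $i$. Let $y=g(x_{2\ell})/|g(x_{2\ell})|$, and choose $u\in\mathcal N$ with
$$|u_i-y_i|\le|y_i|/L+e^{-L^4}\quad\text{for all }i.$$
The matrices $\Delta_j$ belonging to $w$ are diagonal, with $\|\Delta_j\|\le e^{2L^3}$ and $|\Delta_jy|\ge\varepsilon^L$. Thus $|\Delta_ju-\Delta_jy|\le2|\Delta_jy|/L$ for large $L$. For small $r$, (2.11) also gives
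$$\left|\frac{g(x_{2\ell+j})}{|g(x_{2\ell})|}-\Delta_jy\right|\le\frac{\varepsilon^L}{L}\le\frac{|\Delta_jy|}{L}.$$
Hence $|R(g(x_{2\ell+j}))-R(\Delta_ju)|\le C/L$. Lemma 2.5(ii), applied with the bound $b_1$, gives $w\in\mathcal W$.

3. *Cancellation is unlikely.* We use the inequality of Brudnyi and Ganzburg [4]. If $P$ is a polynomial of degree at most $k$, $Q\subset\mathbb R^\ell$ is a box, and $S\subset Q$ has positive measure, then
$$\max_Q|P|\le\big(4\ell|Q|/|S|\big)^k\sup_S|P|.$$
Fix a word $w'$ and a vector $v\ne0$. The components of $A_{w'}A_\alpha v$ have degree at most $\ell D$ in $\alpha$. Cover $[a,b]^\ell$ by $O(L^{2\ell})$ boxes $\prod_i[s_i,2s_i]$ with $s_i\ge a$. For each of them, apply the inequality on $Q=\prod_i[0,2s_i/a]$, which contains both that box and $[0,1]^\ell$. By (2.4),
$$\nu^{\otimes\ell}\big\{\alpha\in[a,b]^\ell:|A_{w'}A_\alpha v|\le3\varepsilon^{-\ell}|v|\big\}\le CL^{2\ell}\big(\varepsilon^\ell\Lambda_{w'}\big)^{-\gamma_0}.$$

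Now condition on all trial steps except $t_\ell,\dots,t_{2\ell-1}$. This fixes $v$ and $\mathcal W$. By (2.10) and independence, the law of $\alpha$, restricted to the event $\alpha\in\prod_j2^{\mathbb Z}t_j$, is at most $K^\ell\nu^{\otimes\ell}$. Sum over $w'\in\mathcal W$ and use (2.13). The remaining probability of (2.12) is at most $CL^{2\ell+5d}\varepsilon^{-\ell}\kappa_0^L$, which is exponentially small in $L$. ∎

**Theorem 2.8.** *There are $r,\gamma,C>0$ and $\kappa<1$ such that, whenever $|x_0|\le r$ and $F(x_0)\ne0$,*
$$\mathbb P(\mathcal S_n)\le C\kappa^n|F(x_0)|^{-\gamma}\quad\text{for all }n.$$

*Proof.* Lemma 2.6 with $\Phi=F$ gives $\mathbb E[(|F(x_0)|/|F(x_1)|)^{\theta/2};\mathcal S_1]\le C$. By the Markov property, $\varrho=|F(x_0)|/|F(x_T)|$ satisfies $\mathbb E[\varrho^{\theta/2};\mathcal S_T]\le C^T$.

Put $\gamma=\theta/(4T)$. Jensen's inequality gives $\mathbb E[\varrho^{2\gamma};\mathcal S_T]\le C$. By Lemma 2.7 and the Cauchy–Schwarz inequality,
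$$\mathbb E[\varrho^\gamma;\mathcal S_T]\le2^{-\theta/(4T)}+Ce^{-c\sqrt L}=:\kappa_1.$$
Fix $L$ so large that $\kappa_1<1$, and then fix $r$. Iterating gives
$$\mathbb E[|F(x_{jT})|^{-\gamma};\mathcal S_{jT}]\le\kappa_1^j|F(x_0)|^{-\gamma}.$$
For small $r$ we have $|F(x_{jT})|\le1$ on $\mathcal S_{jT}$. The claim follows with $\kappa=\kappa_1^{1/T}$. ∎

We can now prove the main result.

**Theorem 2.9.** *Fix any boundary data for which $\mathcal D\neq\emptyset$, and any $0<\rho_1<\rho_2<1$. Let Algorithm 1 use Algorithm 2 with the random trial steps $t_n$. For almost every $\mathbf U^0\in\mathcal D$, with probability one, $\mathbf U^n$ converges to a point $\mathbf U^*$ such that*
$$\nabla E_p(\mathbf U^*)=0,\qquad\operatorname{Hess}E_p(\mathbf U^*)\succeq0.$$

*Proof.* Lemma 2.2 gives convergence to a stationary point. Draw $\mathbf U^0$ uniformly from $\mathcal D$. By Fubini's theorem, it suffices to show that the limit is almost surely not a strict saddle.

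Every strict saddle has a neighborhood $\{|x|<r\}$ as in Theorem 2.8, and countably many of these cover all strict saddles. Fix one of them. The zero set of its map $F$ is null. By Lemma 2.3, almost surely no iterate lies in this set and no iterate is stationary.

If the limit lies in this neighborhood, then by Lemma 2.2 there is $n_0$ such that $|x_n|\le r$ and $0<\tau_n|g(x_n)|\le r$ for all $n\ge n_0$. For each $n_0$ this event has probability zero, by Theorem 2.8 applied conditionally on $\mathbf U^{n_0}$. A countable union completes the proof. ∎

**Remark 2.10.** Theorem 2.9 also holds for ordinary backtracking, which returns the first of $t_n,\beta t_n,\beta^2t_n,\dots$ satisfying (2.2a), for any $\beta\in(0,1)$. The bound on $\phi''$ in Lemma 2.2 again bounds the steps from below. Estimate (2.10) and Lemma 2.5 hold with $\beta^{\mathbb Z}$ in place of $2^{\mathbb Z}$ and the single threshold $c_1$. Estimate (A.2) below follows directly from (2.10). The rest of the proof is unchanged.

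**Remark 2.11.** The proof of Theorem 2.8 uses only the analyticity of the energy, the metric, and $\mathcal R$. Take $\mathcal R(x,v)=x+v$, and let $f:\mathbb R^d\to\mathbb R$ be real analytic and bounded below. The arguments of Lemma 2.3 and Theorem 2.9 then apply to gradient descent with either search and random first trial steps. From almost every initial point, it has probability zero of converging to a strict saddle of $f$.

## 3. Linear convergence for generic boundary data.

A stable point with a singular Hessian need not be a minimizer. In this section we show that singular Hessians occur only for exceptional boundary data.

Let $\mathcal B$ be the product of the spheres at the boundary nodes. The sets and maps in the next two proofs are definable in the real exponential field, which is o-minimal [18]. We use the following facts [7].

- A definable subset of $\mathbb R$ is a finite union of points and intervals.
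- Definable maps do not raise dimension, and they preserve it if their fibers are finite. Taking closures also preserves dimension.
- For a definable subset of a product of spheres, having empty interior, having measure zero, and having less than full dimension are equivalent.

**Lemma 3.1.** *On the set where $W$ is finite, the following maps have finite fibers:*

(i) *$V\mapsto\nabla_UW(U,V,V')$, for fixed $U,V'$;*

(ii) *$U\mapsto\nabla_VW(U,V,V')$, for fixed $V,V'$.*

*Proof.* Write $W=S^{p/2}$ and $\omega=\frac p2S^{p/2-1}$. Let $y\in T_US^2$ be the stereographic coordinate of $V$ centered at $U$, normalized so that $\psi(U,V)=4|y|^2$. Then $\nabla_U\psi(U,V)=-4(1+|y|^2)y$.

1. It follows that $v=h_x^{-2}\nabla_U\psi(U,V)$ is a global analytic coordinate for $V\ne-U$, ranging over the plane $T_US^2$. We have $\nabla_UW=\omega(v)(v+v')$ with $v'$ fixed. The function $\omega$ is analytic on this plane and can vanish only at $v=0$. So the fiber over $0$ has at most two points.

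The fiber over $z\ne0$ consists of the points $v=sz-v'$ with $s\,\omega(sz-v')=1$. The left side is analytic in $s\in\mathbb R$ and vanishes at $s=0$. The solution set therefore contains no interval and is finite.

2. Now let $y$ be the stereographic coordinate of $U$ centered at $V$. Then $\nabla_VW=-4h_x^{-2}\omega(1+|y|^2)y$, which vanishes only at $y=0$. A nonzero value determines the direction of $y$. Along that ray, $S$ is a rational function of $s=|y|$.

If the fiber were infinite, $S^{p/2-1}s(1+s^2)$ would be constant on an interval. This would give the identity of rational functions
$$\Big(\frac p2-1\Big)\frac{sS'(s)}{S(s)}+1+\frac{2s^2}{1+s^2}=0.$$
As $s\to\infty$, $\psi(U,V')$ stays bounded if $V'\ne V$ and equals $4s^2$ if $V'=V$. In both cases $sS'/S\to2$. The identity then gives $p+1=0$, a contradiction. ∎

**Theorem 3.2.** *There is a closed null set $\Sigma\subset\mathcal B$ such that, for $\mathbf n_0\notin\Sigma$, every stationary point of finite energy has a nonsingular Hessian.*

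*Proof.* Let $\mathcal Z\subset\mathcal M\times\mathcal B$ be the set of stationary configurations of finite energy. The equation at an interior node $(k,j)$ is
$$\begin{aligned}0={}&\nabla_UW(U_{k,j},U_{k-1,j},U_{k,j-1})+\nabla_VW(U_{k+1,j},U_{k,j},U_{k+1,j-1})\\&+\nabla_{V'}W(U_{k,j+1},U_{k-1,j+1},U_{k,j}).\end{aligned}\tag{3.1}$$

1. Fix the top and bottom rows and two adjacent columns. Only finitely many elements of $\mathcal Z$ extend these values. Indeed, given columns $k$ and $k+1$, equation (3.1) and Lemma 3.1(i) leave finitely many choices for $U_{k-1,j}$, successively for $j=m_2-1,\dots,1$. Given columns $k-1$ and $k$, Lemma 3.1(ii) does the same for $U_{k+1,j}$, successively for $j=1,\dots,m_2-1$. The number of fixed nodes equals the number of boundary nodes, so the fixed values range over a space of dimension $\dim\mathcal B$.

2. Call a term of (1.1) *singular* if $D_V\nabla_UW$ is not invertible at its three arguments. By Lemma 3.1(i) and the constant rank theorem, the singular triples have empty interior in $(S^2)^3$. They therefore have less than full dimension.

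The three nodes of any term lie in two adjacent columns. Applying part 1 to those columns shows that the set $\mathcal Z_0\subset\mathcal Z$ of configurations with a singular term has dimension less than $\dim\mathcal B$. Its projection to $\mathcal B$ is null.

3. At a point of $\mathcal Z\setminus\mathcal Z_0$, pair the equation at $(k,j)$ with the variable $U_{k-1,j}$. In lexicographic order, the resulting square Jacobian is block triangular, with invertible diagonal blocks $D_V\nabla_UW$. So the system (3.1) has full rank, and $\mathcal Z\setminus\mathcal Z_0$ is a manifold of dimension $\dim\mathcal B$.

The kernel of the differential of its projection to $\mathcal B$ is the kernel of the Hessian. By Sard's theorem, the critical values of this projection form a null set. Hence the boundary data admitting a degenerate stationary point form a definable null set. We take $\Sigma$ to be its closure. ∎

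**Theorem 3.3.** *Let $\mathbf n_0\notin\Sigma$.*

(i) *For every $\mathbf U^0\in\mathcal D$ and every choice of Armijo–Wolfe steps, there are a stationary point $\mathbf U^*$ and constants $C$ and $\kappa<1$ such that*
$$\|\mathbf U^n-\mathbf U^*\|+\|\nabla E_p(\mathbf U^n)\|\le C\kappa^n.$$

(ii) *For each $\bar E$ there is $C$ such that, in every run with $E_p(\mathbf U^0)\le\bar E$ and for every $0<\epsilon\le1/2$, at most $C\log(1/\epsilon)$ iterates satisfy $\|\nabla E_p(\mathbf U^n)\|>\epsilon$.*

(iii) *With the line search of Theorem 2.9, for almost every $\mathbf U^0\in\mathcal D$, the limit is almost surely a strict local minimizer.*

*Proof.* 1. The limit $\mathbf U^*$ given by Lemma 2.2 is nondegenerate. Near it,
$$\|\mathbf U-\mathbf U^*\|\le C\|\nabla E_p(\mathbf U)\|,\qquad|E_p(\mathbf U)-E_p(\mathbf U^*)|\le C\|\nabla E_p(\mathbf U)\|^2.$$
Since $e_n-e_{n+1}\ge\rho_1a_0\|\nabla E_p(\mathbf U^n)\|^2$, we get $e_{n+1}\le(1-c)e_n$ for large $n$. The same inequality gives $\|\nabla E_p(\mathbf U^n)\|^2\le Ce_n$. This proves (i).

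2. The compact set $\{E_p\le\bar E\}$ contains finitely many stationary points. Let $\mathcal V$ be the set of their energies. Then $\operatorname{dist}(E_p,\mathcal V)\le C\|\nabla E_p\|^2$ on this set. Put $E_n=E_p(\mathbf U^n)$ and $\chi(s)=\epsilon^2+\operatorname{dist}(s,\mathcal V)$.

If $\|\nabla E_p(\mathbf U^n)\|>\epsilon$, then $E_n-E_{n+1}\ge c\chi(E_n)$. Since $\chi$ is $1$-Lipschitz, this implies $\int_{E_{n+1}}^{E_n}ds/\chi(s)\ge\log(1+c)$. Claim (ii) follows from $\int_0^{\bar E}ds/\chi(s)\le C\log(1/\epsilon)$.

3. By Theorems 2.9 and 3.2, the Hessian at the limit is almost surely positive definite. ∎

**Remark 3.4.** The exceptional sets in Theorems 2.9 and 3.2 cannot be removed. Take $p=2$, $h_x=h_y=1$, and one interior node $U=(u_1,u_2,u_3)$. If its four neighbors are $\pm\mathbf e_1,\pm\mathbf e_2$, then
$$E_2=\text{const}+8\sum_{i=1}^2\frac{1+u_i^2}{1-u_i^2}.$$
Iterates that start on the equator stay there, and every stationary point on the equator is a strict saddle. If the neighbors are instead $\pm\mathbf e_1$, each taken twice, the minimizers form the circle $u_1=0$.

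## 4. Conclusion.

With a bisection search and random first trial steps, the curvilinear search method converges almost surely to a stable discrete $p$-harmonic map from almost every initial map. For generic boundary data, the convergence is linear and the limit is a strict local minimizer. The randomization costs one random number per iteration and changes neither the search curve nor the Armijo–Wolfe conditions.

We have not treated interpolation-based searches, the Barzilai–Borwein variant in [10], or the dependence of the constants on the grid.

## Appendix A. Proof of Lemma 2.6.

1. *Uniform factorization.* This part is the Bautin ideal argument; see [9]. Let $\Psi(s,y)=\sum_j\Psi_j(y)s^j$ be real analytic near $\{0\}\times\mathcal Y$, with $\mathcal Y$ compact. At any $y_0\in\mathcal Y$, finitely many of the germs $\Psi_j$ generate all the others. By Krull's theorem, $\Psi$ lies in the ideal that they generate at $(0,y_0)$. Compactness then gives $J,r_0,C$ such that
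$$\sup_{s\in\mathbb C,\ |s|<3r_0}|\Psi(s,y)|\le C\max_{j\le J}|\Psi_j(y)|\qquad(y\in\mathcal Y).$$
Divide each nonzero function $\Psi(\cdot,y)$ by the maximum on the right. The result is a normal family none of whose limits is identically zero. By Hurwitz's theorem, the number of zeros in $|s|\le2r_0$ is uniformly bounded.

Divide out these zeros. By the maximum principle the quotients again form a normal family with nonzero limits, and by Hurwitz's theorem these limits have no zeros in $|s|<2r_0$. Their logarithmic derivatives are thus uniformly bounded on $|s|\le r_0$.

We apply this with $s=\zeta|g(x)|$ and $y=(x,e,z)$, where $e$ ranges over the unit sphere. The functions are the components of $\Phi(\mathcal R(x,-se),z)$ and
$$E_p(\mathcal R(x,-se))-E_p(x)+\rho_1s\,dE_p(x)e.$$
Now put $e=g(x)/|g(x)|$. There is a fixed $M\ge1$ such that $\Theta(\zeta)$, and each component of $\Phi(G_\zeta x,z)$ that is not identically zero, has the form
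$$u(\zeta)\prod_{i=1}^{m}(\zeta-\zeta_i),\qquad m\le M,\qquad |u'/u|\le C|g(x)|\quad\text{for }|\zeta||g(x)|\le r_0.\tag{A.1}$$

2. *The output does not concentrate.* We claim that, for small $r$ and some $\theta'>0$, every interval $S\subset(0,\infty)$ satisfies
$$\mathbb P\big(\tau\in S,\ \tau|g(x)|\le r\big)\le C\nu(S)^{\theta'}.\tag{A.2}$$
All events in this part are intersected with $\{\tau|g(x)|\le r\}$.

If the search does not stop while doubling or halving, it reaches a bracket $[\sigma,2\sigma]$ with $\sigma\in2^{\mathbb Z}t$ and $\sigma<\tau$. Call this stage $0$. At stage $k$ the bracket has width $\omega=2^{-k}\sigma$, and its left endpoint lies in
$$\Gamma_k=\{2^s(1+i2^{-k})t:\ s\in\mathbb Z,\ 0\le i<2^k\}.$$
If stage $k$ is not reached, the output lies in $\Gamma_k$. By (2.10), $\Gamma_k$ meets a given set $S$ with probability at most $K2^k\nu(S)$.

At stage $k$ we have $\Theta(\underline\tau)\le0<\Theta(\overline\tau)$ and $\Theta'(\underline\tau)<0$. Suppose first that $\Theta(\underline\tau)<0$. Then $\Theta$ has a real zero $\zeta'\in(\underline\tau,\overline\tau)$, and (A.1) gives
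$$0<\frac{\Theta'(\underline\tau)}{\Theta(\underline\tau)}\le\sum_i\operatorname{Re}\frac1{\underline\tau-\zeta_i}+C|g(x)|.$$
The term belonging to $\zeta'$ is at most $-1/\omega$, while $C|g(x)|\le Cr/\sigma\le1/(2\omega)$ for small $r$. So another term is at least $1/(2M\omega)$. Its zero $\zeta''$ satisfies $0<\underline\tau-\operatorname{Re}\zeta''\le2M\omega$. If instead $\Theta(\underline\tau)=0$, take $\zeta'=\zeta''=\underline\tau$.

In both cases $\underline\tau\in[\operatorname{Re}\zeta'',\zeta']$. Choose $k_0$ with $2^{k_0}\ge4M$. For $k\ge k_0$, this interval lies in $[\sigma/2,\infty)$ and has $\nu$-measure at most $C_02^{-k}$, where $C_0=4M+2$. There are at most $M^2$ intervals formed in this way from zeros of $\Theta$, and this family depends only on $x$.

Given an integer $j\ge1$, consider the $M^2+1$ disjoint ranges
$$(C_02^{-k-j},\,C_02^{-k}],\qquad k=k_0,\ k_0+j,\ \dots,\ k_0+M^2j.$$
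One of them contains the measure of none of these intervals. For that $k$, reaching stage $k$ requires $\Gamma_k$ to meet one of at most $M^2$ fixed intervals of measure at most $C_02^{-k-j}$. So stage $k_0+M^2j$ is reached with probability at most $C2^{-j}$. Consequently,
$$\mathbb P\big(\tau\in S,\ \tau|g(x)|\le r\big)\le C2^{-j}+C2^{M^2j}\nu(S).$$
Optimizing in $j$ proves (A.2) with $\theta'=1/(M^2+1)$.

3. *Small values are unlikely.* Take $r\le ar_0$ and $0<\lambda\le1/2$. For any complex $\zeta_i$, the set $\{\sigma>0:|\sigma-\zeta_i|<\lambda\sigma\}$ lies in an interval of $\nu$-measure at most $C\lambda$. By (A.2), on $\{\tau|g(x)|\le r\}$ and outside an event of probability $C\lambda^{\theta'}$, all the zeros in (A.1) satisfy $|\tau-\zeta_i|\ge\lambda\tau$.

For $|\zeta|\le\tau/a$ we then have $|u(\zeta)|\le C|u(\tau)|$ and $|\zeta-\zeta_i|\le C\lambda^{-1}|\tau-\zeta_i|$. Hence
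$$|\Phi(G_\zeta x,z)|\le C\lambda^{-M}|\Phi(G_\tau x,z)|.$$
Choosing $\lambda=(C\varepsilon)^{1/M}$ proves the lemma for small $\varepsilon$, with $\theta=\theta'/M$. Enlarging $C$ covers the remaining values of $\varepsilon$. ∎
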